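\documentclass{article}
\usepackage{amssymb,amsmath}

\title{The sample complexity of submodular \\ sparsity-inducing norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{{\rm Supp}}
\newcommand{\dist}{{\rm dist}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
A nondecreasing submodular penalty $F$ on the support of a vector can be relaxed into a tractable norm. We determine the statistical cost of this relaxation for every $F$. Let $S(t)$ be the logarithm of the number of supports with penalty at most $t$, which governs the error of exhaustive search, and let $\Sh$ be its concave envelope. We show that at any vector with support $J$, the number of Gaussian measurements and the denoising risk of the $\ell_2$-relaxation of $F$ both equal $\Sh(F(J))$ up to universal constants, and $2\Sh(F(J))$ to first order in the sparse regime. We also show that every submodular code length has a norm satisfying the model selection oracle inequality with leading constant arbitrarily close to $2$. This gives, for every $F$, a polynomial-time estimator that adapts to the unknown value of $F(J)$. In the worst case, no algorithm with polynomially many evaluations of $F$ improves on $2\Sh$, even when $S$ is much smaller. Finally, polyhedral norms given by Lov\'asz extensions attain the same rate up to a factor $\log\log p$, which cannot be removed.
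\end{abstract}

\section{Introduction}

In structured sparse estimation, prior knowledge about a vector $w\in\rb^p$ is expressed by a cost $F(\supp(w))$ on its support. The statistical behavior of exhaustive search with such a cost is well understood: the error is governed by the number of supports that are at least as cheap as the true one~\cite{birge,huang,baraniuk}. Exhaustive search is rarely feasible, however. Huang, Zhang and Metaxas~\cite{huang} resorted to greedy methods, and noted that they knew of no convex relaxation for general structured sparsity.

Bach~\cite{bach} supplied one for all nondecreasing submodular $F$, through the Lov\'asz extension. Obozinski and Bach~\cite{obozinski} then derived from it an $\ell_2$-version, which does not push coefficients towards equal magnitudes. The statistical guarantees in these two papers are upper bounds. They rest on a union bound for the dual norm, and deteriorate with the ratio $\rho(J)=\min_{B}[F(B\cup J)-F(J)]/F(B)$, which can be arbitrarily small. Sharp results are known for particular structures, such as plain sparsity~\cite{donoho,su,bellec} and sparse groups~\cite{li}. For a general norm, the sample complexity is the statistical dimension of a descent cone~\cite{chandra,almt}, but this quantity has had to be estimated one norm at a time.

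This leaves open the basic question about the construction: \emph{given $F$, how much of the benefit of the combinatorial penalty survives the relaxation?} We answer it for every submodular $F$. Our results are as follows.

\hspace*{.25cm} $-$ Relaxation replaces the entropy $S(t)=\log\#\{A: F(A)\leqslant t\}$ by its concave envelope $\Sh$. The upper and lower bounds match up to universal constants at every vector, and to first order in the sparse regime (Section~\ref{sec:main}). Sample complexities can thus be found by counting (Section~\ref{sec:examples}).

\hspace*{.25cm} $-$ Every submodular code length yields a norm with an oracle inequality whose leading constant is arbitrarily close to $2$. Any $F$ can be turned into such a code in polynomial time. This extends the adaptive guarantee of SLOPE~\cite{su} from the cardinality to all submodular functions (Sections~\ref{sec:codes} and~\ref{sec:calib}), including under Gaussian designs (Section~\ref{sec:inference}).

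\hspace*{.25cm} $-$ In the worst case, the risk $2\Sh$ is a barrier for all algorithms that access $F$ through polynomially many evaluations, convex or not (Section~\ref{sec:oracle}).

\hspace*{.25cm} $-$ The price of restricting to the polyhedral norms of~\cite{bach} is, in the worst case, exactly of order $\log\log p$ (Section~\ref{sec:poly}).

The proofs combine Edmonds' min-max formula for polymatroids with the relation between random weights and counting due to Talagrand~\cite{talagrand} and to Barvinok and Samorodnitsky~\cite{barvinok}. Two further steps are needed. An additive form of decomposability removes $\rho(J)$, and a thinning argument gives the constant $2$.

\textbf{Notation.} \hspace*{.15cm}
We write $V=\{1,\dots,p\}$ and $x(A)=\sum_{i\in A}x_i$. The Euclidean norm is $\|\cdot\|$, and $x^2$, $|x|$, $x_+$ are taken componentwise. Throughout, $g$ is a standard Gaussian vector in $\rb^p$ and $C$ is a universal constant. Whenever an integer $m\geqslant1$ is fixed, we set $\eps=1/m$ and $L=\log(1+m)$. All proofs are in the appendix.

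\section{Review of submodular norms and convex recovery}
\label{sec:review}

A \emph{polymatroid function} is a nondecreasing submodular function $G:2^V\to\rb_+$ with $G(\varnothing)=0$. The letter $F$ always denotes a polymatroid function that is positive on singletons.

\textbf{Polymatroids.} \hspace*{.15cm}
Let $G|_J$ be the restriction of $G$ to $J$, and let $G^J(B)=G(B\cup J)-G(J)$, for $B\subset J^c$, be its contraction. For $x\in\rb_+^p$, define
$$\PP(G)=\{u\in\rb_+^p:\ u(A)\leqslant G(A)\ \forall A\},\qquad \Phi_G(x)=\max_{A\subset V}\ x(A)-G(A).$$
We use four classical facts~\cite{edmonds,fujishige}.
\begin{itemize}
\item[(P1)] $\min\{x(V)-u(V):\ u\in\PP(G),\ u\leqslant x\}=\Phi_G(x)$.
\item[(P2)] Every maximal element $u$ of $\PP(G|_J)$ satisfies $u(J)=G(J)$.
\item[(P3)] $\PP(G|_J)\times\PP(G^J)\subset\PP(G)$.
\item[(P4)] The following are polymatroid functions: $G^J$; $\psi\circ G$, for $\psi$ concave and nondecreasing with $\psi(0)=0$; and $A\mapsto\min_{B\subset A}G(B)+c|A\setminus B|$, for $c\geqslant0$.
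\end{itemize}

\textbf{Norms.} \hspace*{.15cm}
Let $\KK(G)=\{s:\ \|s_A\|^2\leqslant G(A)\ \forall A\}$. We consider
$$\Gamma_G(w)=\max_{|s|\in\PP(G)}s^\top w\qquad\mbox{and}\qquad\Omega_G(w)=\max_{s\in\KK(G)}s^\top w .$$
The first is the Lov\'asz extension of $G$ evaluated at $|w|$, that is, the polyhedral norm of~\cite{bach}. The second is its $\ell_2$-version, the convex envelope of $G(\supp(w))^{1/2}\|w\|$~\cite{obozinski}. Both are the $\ell_1$-norm when $G(A)=|A|$. Note that $\Omega_{\lambda G}=\sqrt\lambda\,\Omega_G$. The proximal operator of either norm can be computed with $O(p)$ submodular minimizations~\cite{obozinski,fujishige}.

\textbf{Risk and sample complexity.} \hspace*{.15cm}
Given $y=Xw^\ast+\sigma z$ with $z$ standard Gaussian, and a norm $\Omega$, let $\hat w$ be a solution of
\begin{equation}
\label{eq:est}
\min_{w\in\rb^p}\ \tfrac12\|y-Xw\|^2+\sigma\,\Omega(w).
\end{equation}
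Define $\RR(\Omega,w)=\E\,\dist^2(g,\partial\Omega(w))$ and
$$D(\Omega,w)=\inf_{\tau\geqslant0}\RR(\tau\Omega,w),\qquad \delta(\Omega,w)=\E\inf_{\tau\geqslant0}\dist^2(g,\tau\partial\Omega(w)).$$
Clearly $\delta\leqslant D$. These quantities have exact statistical meanings.

When $X=I$, we have $\sup_{\sigma>0}\sigma^{-2}\E\|\hat w-w^\ast\|^2=\RR(\Omega,w^\ast)$~\cite{oymakhassibi}. Thus $D$ is the optimally tuned denoising risk.

When $X\in\rb^{n\times p}$ has i.i.d.\ Gaussian entries and $w^\ast\neq0$, consider minimizing $\Omega(w)$ subject to $Xw=Xw^\ast$. With $\delta=\delta(\Omega,w^\ast)$, this recovers $w^\ast$ if $n\geqslant\delta+\gamma$ and fails if $n\leqslant\delta-\gamma$, in each case with probability at least $1-4\exp(-\gamma^2/(8\delta+8\gamma))$~\cite{almt}. Thus $\delta$ is the sample complexity.

\section{Entropy and sample complexity}
\label{sec:main}

The \emph{entropy} of $F$ is the function
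$$S(t)=\log\#\{A\subset V:\ F(A)\leqslant t\},\qquad t\geqslant0 .$$
We denote by $\Sh$ the smallest concave function on $\rb_+$ that is at least $S$. It is nondecreasing, with $\Sh(0)=0$.

The entropy describes exhaustive search. For $X=I$, least squares constrained to $\{w:F(\supp(w))\leqslant t\}$ has worst-case risk over this set between $\sigma^2S(t)$ and $48\sigma^2S(t)$ (see Appendix~\ref{app:weights}). Our main result is that the concave envelope describes the relaxation.

\begin{theorem}[Sample complexity]
\label{th:main}
Let $w\neq0$ and $t=F(\supp(w))$. Then:

(i) $\ \frac19\,\Sh(t)\leqslant\delta(\Omega_F,w)\leqslant D(\Omega_F,w)\leqslant23\,\Sh(t)$.

(ii) Assume that $F(A\cup\{i\})-F(A)\geqslant a>0$ whenever $i\notin A$, and let $k=t/a$. Then both $\delta(\Omega_F,w)$ and $D(\Omega_F,w)$ differ from $2\Sh(t)$ by at most
$$50\,k\log\big(2+\Sh(t)/k\big).$$
\end{theorem}

Part (i) places no condition on the support or on the magnitudes of the coefficients. It shows that the relaxation matches exhaustive search at level $t$, up to a constant, if and only if $\Sh(t)=O(S(t))$. Equivalently, $S(u)/u=O(S(t)/t)$ uniformly over $u\geqslant t$. The only way to lose is to have too many supports of \emph{larger} penalty than the true one.

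In (ii), $k$ bounds the size of any support with penalty at most $t$. In the sparse regime $\Sh(t)/k\to\infty$, the phase transition occurs at $(2+o(1))\Sh(t)$ measurements. For the cardinality, this is the threshold $2k\log(p/k)$ of~\cite{donoho}.

Submodularity cannot be weakened to subadditivity. For $F(A)=\lceil|A|/k\rceil$ with $k\geqslant2$, we have $\Sh(1)\leqslant k\log(ep/k)$. Yet at a vector with one nonzero entry, $\Omega_F$ has a single subgradient, so that $\delta=p-\frac12$.

\section{Examples}
\label{sec:examples}

A concave upper bound on $S$ gives an upper bound on the sample complexity. In the other direction, concavity and $S(F(V))=p\log2$ give
\begin{equation}
\label{eq:chord}
\Sh(F(J))\geqslant\frac{F(J)}{F(V)}\,p\log2 .
\end{equation}

\textbf{Contiguous patterns.} \hspace*{.15cm}
Let $F(A)=p-2+{\rm range}(A)$ for $A\neq\varnothing$, as in~\cite{bach}. An interval $J$ of length $r$ has $S(F(J))\leqslant\log p+r\log2$. But $F(J)\geqslant F(V)/2$, so $\Omega_F$ needs of order $p$ measurements, even for a single nonzero coefficient.

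\textbf{Connected regions of a grid.} \hspace*{.15cm}
Let $V$ be a square grid whose side is a power of two. Let $F(A)$ be the number of dyadic squares, of all sizes, that meet $A$. These squares form a subtree of the quadtree, which determines $A$ and is described by four bits per node. Hence $\Sh(t)\leqslant t\log17$.

Suppose that $J$ has $k$ points and $c$ connected components. Traverse a spanning tree of each component, and cut these walks into at most $c+2k/2^j$ pieces of at most $2^j$ points. Each piece meets at most four squares of side $2^j$. Thus $F(J)\leqslant16k+\sum_j\min\{4c,p/4^j\}$, and $O(k+c\log(ep/c))$ measurements suffice. This is the rate obtained by non-convex methods in~\cite{hegde}, for regions of arbitrary shape.

\textbf{Interactions.} \hspace*{.15cm}
Let $V$ be the set of pairs of $d$ factors, and let $F(A)$ count the factors involved in $A$. Then $S(v)\leqslant v\log d+v^2$, whereas Eq.~(\ref{eq:chord}) gives $\Sh(v)\geqslant v(d-1)/3$. The relaxation loses a factor that is polynomial in $d$ when $v$ is small.

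\textbf{Spectral functions.} \hspace*{.15cm}
Let $F(A)$ be the trace norm of the columns $M_A$ of a fixed matrix $M\in\rb^{d\times p}$ with unit columns~\cite{bach}. Then $F(V)\leqslant\sqrt{dp}$. If $J$ indexes $k$ orthogonal columns, then $\Sh(F(J))\geqslant k\sqrt{p/d}\,\log2$. This exceeds the rate of the $\ell_1$-norm once $p\gg d\log^2p$.

\section{Submodular codes and algorithms}

In this section, $X=I$. Other designs are treated in Section~\ref{sec:inference}.

\subsection{Submodular code lengths}
\label{sec:codes}

Model selection theory starts from a code length $\ell$ on supports, that is, a function whose Kraft sum $Z=\sum_Ae^{-\ell(A)}$ is bounded~\cite{birge,huang}. When $\ell$ is submodular, its oracle inequality is attained by an explicit norm.

\begin{theorem}[Oracle inequality]
\label{th:code}
Let $\ell$ be a polymatroid function with Kraft sum $Z$. Let $m\geqslant1$ and $G(A)=2(1+\eps)\ell(A)+6L|A|$. For every $w$ with support in $J$,
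$$\RR(\Omega_G,w)\leqslant{\rm pen}(J):=2(1+\eps)^2\ell(J)+14L|J|+4\eps\log Z .$$
Moreover, for every $w^\ast\in\rb^p$, the estimator in Eq.~(\ref{eq:est}) with $\Omega=\Omega_G$ satisfies
$$\E\|\hat w-w^\ast\|^2\leqslant\min_{J\subset V}\ \|w^\ast_{J^c}\|^2+\sigma^2\,{\rm pen}(J).$$
\end{theorem}

The constant $2$ cannot be lowered, since the minimax risk over $k$-sparse vectors is $(2+o(1))\sigma^2k\log(p/k)$ when $k/p\to0$ (see~\cite{su}).

\subsection{Calibration in polynomial time}
\label{sec:calib}

Theorem~\ref{th:main} uses a regularization parameter that depends on $t$. Replacing $F$ by $\Sh\circ F$ would remove this dependence, but $\Sh$ is defined by counting. We estimate it by optimization instead, in the manner of~\cite{barvinok}.

Draw $x_i=(\xi_i-2L)_+$, where the $\xi_i$ are independent standard exponential variables, and let
$$\psi_x(t)=\min_{\lambda\geqslant0}\ \lambda t+\Phi_{\lambda F}(x).$$
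The largest maximizers in $\Phi_{\lambda F}(x)$ form a chain as $\lambda$ varies. The whole piecewise-linear function $\psi_x$ is therefore obtained from $O(p)$ submodular minimizations~\cite{fujishige}. Let $\hat\psi$ be the average of $\lceil16p^3/\eta\rceil$ independent copies of $\psi_x$.

\begin{proposition}[Adaptive norm]
\label{prop:calib}
The function $\ell(A)=(1+\eps)\hat\psi(F(A))+2L|A|$ is a polymatroid function. With probability at least $1-\eta$ over its construction, Theorem~\ref{th:code} holds for it with
$${\rm pen}(J)\leqslant2(1+\eps)^5\,\Sh(F(J))+CL(|J|+1)\qquad\mbox{for all }J\subset V.$$
\end{proposition}

For the cardinality and $k/p\to0$, this recovers the adaptive risk bound of~\cite{su}, up to the factor $(1+\eps)^5$.

\subsection{A lower bound for all efficient algorithms}
\label{sec:oracle}

For a particular $F$, another method may improve on the relaxation. No efficient method does so for all $F$. The hard functions below hide a cheap set, as in~\cite{svitkina}. Here the algorithm also sees data that carry information about this set.

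\begin{theorem}[Query lower bound]
\label{th:oracle}
Let $\eta\in(0,\frac12)$ and let $p$ be large enough. There is a level $t$ with the following property. Consider any randomized algorithm that observes $y=w^\ast+g$, evaluates $F$ on at most $\exp(p^{1/3})$ sets, and returns $\hat w$. Then there exist $F$ and $w^\ast$ with $F(\supp(w^\ast))\leqslant t$ and
$$\E\|\hat w-w^\ast\|^2\geqslant\max\big\{(2-\eta)\,\Sh(t),\ \tfrac14S(t)\log p\big\}.$$
\end{theorem}

\subsection{Polyhedral norms}
\label{sec:poly}

We now return to the norms $\Gamma_H$ of~\cite{bach}, and allow $H$ to be chosen freely.

\begin{theorem}[Lov\'asz extensions]
\label{th:poly}
(i) Let $p\geqslant16$. For every $F$ there is a polymatroid function $H$ such that, for all $w\neq0$,
$$\RR(\Gamma_H,w)\leqslant C\,\Sh(F(\supp(w)))\,\log\log p .$$

(ii) Let $V$ consist of $2^b$ disjoint groups of size $b$, with $b$ large enough. For every norm $\Gamma_H$, there is a vector $w$ supported on one group with $\delta(\Gamma_H,w)\geqslant\frac1{160}\,b\log b$.
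\end{theorem}

In (ii), the function $F$ that counts the groups meeting $A$ has $\Sh(1)\leqslant b\log4$, and $\log b\sim\log\log p$. The factor in (i) is thus necessary.

\section{High-dimensional inference}
\label{sec:inference}

\subsection{Decomposability}

In~\cite{bach,obozinski}, the norm is compared with its contraction multiplicatively, which introduces $\rho(J)$. An additive comparison holds for every $J$, even when $\rho(J)=0$. It yields an error bound for any design.

\begin{proposition}[Additive decomposition]
\label{prop:decomp}
Let $G$ be a polymatroid function.

(i) For all $J$ and $\Delta$, $\ \Omega_G(\Delta)\leqslant\Omega_{G^J}(\Delta_{J^c})+G(J)^{1/2}\|\Delta\|$.

(ii) Let $\hat w$ solve Eq.~(\ref{eq:est}) with $\Omega=\Omega_G$, and let $\Delta=(\hat w-w^\ast)/\sigma$. Then
$$2\|X\Delta\|^2+\Omega_G(\Delta)\leqslant r\|\Delta\|,\qquad r=4G(\supp(w^\ast))^{1/2}+\Phi_G\big(4(X^\top z)^2\big)^{1/2}.$$
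In particular, $\|\Delta\|\leqslant r/(2\kappa)$ if $\|Xv\|^2\geqslant\kappa\|v\|^2$ whenever $\Omega_G(v)\leqslant r\|v\|$.
\end{proposition}

\subsection{Gaussian designs}

\begin{proposition}[Uniform recovery and regression]
\label{prop:design}
Let $X\in\rb^{n\times p}$ have independent $\mathcal N(0,1/n)$ entries, independent of $z$, and let $\gamma\geqslant1$.

(i) Let $t\geqslant\min_iF(\{i\})$ and $n\geqslant1+(9\Sh(t)^{1/2}+\gamma)^2$. With probability at least $1-e^{-\gamma^2/2}$, every $w^\ast$ with $F(\supp(w^\ast))\leqslant t$ is the unique minimizer of $\Omega_F$ on $\{w:Xw=Xw^\ast\}$.

(ii) Let $m\geqslant2$, let $G$ be as in Theorem~\ref{th:code}, and let $r={\rm pen}(\supp(w^\ast))^{1/2}+\gamma$. If $n\geqslant9r^2/\eps^4$, then with probability at least $1-3e^{-\gamma^2/2}$, any solution of Eq.~(\ref{eq:est}) with $\Omega=(1+2\eps)\Omega_G$ satisfies
$$\|\hat w-w^\ast\|\leqslant\frac{1+2\eps}{(1-\eps)^2}\,\sigma r .$$
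\end{proposition}

\section{Conclusions}

Relaxing a submodular penalty into its $\ell_2$-norm $\Omega_F$ replaces its entropy by the concave envelope. This gives a rule for designing penalties: the number of supports should grow at most exponentially in the penalty, at a rate that is already attained by the supports of interest. Two questions remain. We have no formula for the polyhedral norm $\Gamma_F$ of a given $F$, whose subdifferential depends on the ordering of the coefficients. For correlated designs, Proposition~\ref{prop:decomp} reduces the noise analysis to the quantity $\Phi_G(4(X^\top z)^2)$, and it would be useful to characterize it by a design-dependent entropy.

\appendix

\section{Preliminary lemmas}

\subsection{Geometry of the norm}

\begin{lemma}
\label{lem:geom}
Let $G$ be a polymatroid function, and let $w$ have support $J$.

(i) $\partial\Omega_G(w)=\{s_J\}\times\KK(G^J)$ for a vector $s_J$ with $\|s_J\|^2=G(J)$.

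(ii) $\dist^2(v,\KK(G))\leqslant\Phi_G(v^2)$ for all $v\in\rb^p$.

(iii) $\Phi_{G^J}(x_{J^c})\leqslant G(J)-x(J)+\Phi_G(x)$ for all $x\in\rb_+^p$.
\end{lemma}
\begin{proof}
(i) We have $\Omega_G(w)=\max_{u\in\PP(G|_J)}\sum_{i\in J}|w_i|\sqrt{u_i}$. The objective is strictly concave and strictly increasing. Its maximizer $u$ is thus unique, and $u(J)=G(J)$ by (P2). The subgradients are the vectors $s\in\KK(G)$ with $s_i={\rm sign}(w_i)\sqrt{u_i}$ on $J$. For such $s$, the constraints on the sets $B\cup J$ force $s_{J^c}\in\KK(G^J)$. The converse is (P3).

(ii) Take $u\leqslant v^2$ attaining the minimum in (P1), and let $s_i={\rm sign}(v_i)\sqrt{u_i}$. Then $s\in\KK(G)$ and $(v_i-s_i)^2\leqslant v_i^2-u_i$.

(iii) For $B\subset J^c$, we have $x(B)-G^J(B)=G(J)-x(J)+[x(B\cup J)-G(B\cup J)]$.
\end{proof}

Applying the three parts in turn gives
\begin{equation}
\label{eq:risk}
\RR(\Omega_G,w)\ \leqslant\ |J|+G(J)+\E\Phi_{G^J}(g_{J^c}^2)\ \leqslant\ 2G(J)+\E\Phi_G(g^2).
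\end{equation}

The lower bounds use the fact that a cone whose generators share a fixed component cannot approximate $g$ by a large multiple of a generator. A related observation underlies the lower bounds of~\cite{oymak}.

\begin{lemma}
\label{lem:cone}
Let $\mathcal C$ be a compact convex set whose elements all have the same restriction $s_J\neq0$, and let $v=\|s_J\|^2$. Let $\tau s$, with $\tau\geqslant0$ and $s\in\mathcal C$, be the projection of $g$ on $\rb_+\mathcal C$. Let $d=\|g-\tau s\|$ and $\delta=\E d^2$. Then $v\,\E\tau^2\leqslant\min\{4\delta,\ \delta+3\}$.
\end{lemma}
\begin{proof}
The variable $N=s_J^\top g_J/\sqrt v$ is standard normal, and $0\leqslant\tau\sqrt v\leqslant d+N$. In particular $d\geqslant(-N)_+$, so $\delta\geqslant\frac12=\E N_+^2$. Hence $v\,\E\tau^2\leqslant\E(d+N_+)^2\leqslant4\delta$. Since $d$ is a $1$-Lipschitz function of $g$, Gaussian integration by parts gives $\E[dN]\leqslant1$. Hence also $v\,\E\tau^2\leqslant\E(d+N)^2\leqslant\delta+3$.
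\end{proof}

\subsection{Random weights}
\label{app:weights}

Let $N$ be standard normal and $Q(x)=\mathbb P(|N|>x)$. For $x\geqslant0$,
$$(1+m)^{-1/2}e^{-(1+\eps)x^2/2}\leqslant Q(x)\leqslant e^{-x^2/2}.$$
This follows by integrating the density at $x+v$ over $v\geqslant0$, using $x^2+v^2\leqslant(x+v)^2\leqslant(1+\eps)x^2+(1+m)v^2$. The variables $\xi_i=-\log Q(|g_i|)$ are independent standard exponentials, and
\begin{equation}
\label{eq:couple}
g_i^2\leqslant2\xi_i\leqslant(1+\eps)g_i^2+L .
\end{equation}
Parts (i) and (ii) of the next lemma are weighted versions of inequalities in~\cite{talagrand,barvinok}. Part (iii) is the thinning step.

\begin{lemma}
\label{lem:weights}
Let $\ell:2^V\to\rb\cup\{+\infty\}$ and $Z=\sum_Ae^{-\ell(A)}>0$.

(i) $\E\max_A[\xi(A)-\ell(A)]\geqslant\log Z$.

(ii) $\E\max_A[\xi(A)-(1+\eps)(\ell(A)+L|A|)]\leqslant(1+\eps)\log Z$.

(iii) For a polymatroid function $G$, $\ \E\Phi_G((\xi-\log m)_+)\leqslant\eps\,\E\Phi_G(\xi)$.
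\end{lemma}
\begin{proof}
(i) We build a random set $A$ with law $e^{-\ell}/Z$, one element at a time. Let $q_i$ be the conditional probability under this law that $i\in A$, given $A\cap\{1,\dots,i-1\}$. Include $i$ when $\xi_i>\log(1/q_i)$. The conditional mean of $\xi_i1_{i\in A}$ is $q_i\log(1/q_i)+q_i$, which is at least the binary entropy of $q_i$. By the chain rule, $\E\xi(A)$ is at least the Shannon entropy of $A$, which equals $\E\ell(A)+\log Z$.

(ii) Divide by $1+\eps$, bound the maximum by the logarithm of a sum of exponentials, and apply Jensen's inequality with $\E e^{\xi_i/(1+\eps)}=e^L$.

(iii) Colour $V$ uniformly at random with $m$ colours, independently of $\xi$, and let $U_c$ be the colour classes. By lack of memory, each vector $\xi1_{U_c}$ has the law of $(\xi-\log m)_+$. As $G$ is nondecreasing, $\Phi_G(\xi1_{U_c})$ is attained at some $A_c\subset U_c$. These sets are disjoint and $G$ is subadditive. Testing $\Phi_G(\xi)$ on their union gives $\Phi_G(\xi)\geqslant\sum_c\Phi_G(\xi1_{U_c})$. Take expectations.
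\end{proof}

Since $F$ is nondecreasing, $2^{|A|}\leqslant e^{S(F(A))}$. If the sets are listed by increasing value of $F$, the $j$-th one has $S(F(A))\geqslant\log j$. Hence
\begin{equation}
\label{eq:kraft}
\sum_Ae^{-2S(F(A))}\leqslant\frac{\pi^2}6,\qquad\sum_Ae^{-(1+\eps)S(F(A))}\leqslant1+m .
\end{equation}

Let $W(u)=\E\max_{F(A)\leqslant u}\|g_A\|^2$. If $g'$ is an independent copy of $g$, then $g^2+g'^2$ has the law of $2\xi$, so Lemma~\ref{lem:weights}(i) gives $W(u)\geqslant S(u)$. Jensen's inequality with $\E e^{\|g_A\|^2/4}=2^{|A|/2}$ gives $W(u)\leqslant6S(u)$.

This justifies the claim on exhaustive search in Section~\ref{sec:main}. Its risk at $w^\ast=0$ is $\sigma^2W(t)$. In general its error is at most $2\sigma\|g_{J\cup\hat J}\|$, where $J$ and $\hat J$ are the true and estimated supports, so its risk is at most $8\sigma^2W(t)$.

\begin{lemma}
\label{lem:thin}
In the setting of Theorem~\ref{th:code}, for every $J$,
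$$\E\Phi_{G^J}(g_{J^c}^2)\leqslant\eps\,(G(J)+4\log Z).$$
\end{lemma}
\begin{proof}
Let $\tilde G(A)=(1+\eps)(\ell(A)+L|A|)$. Then $2\tilde G\leqslant G$ and $G^J(B)\geqslant2\tilde G^J(B)+2|B|\log m$. By Eq.~(\ref{eq:couple}) and Lemma~\ref{lem:weights}(iii),
$$\E\Phi_{G^J}(g^2_{J^c})\leqslant2\,\E\Phi_{\tilde G^J}((\xi_{J^c}-\log m)_+)\leqslant2\eps\,\E\Phi_{\tilde G^J}(\xi_{J^c}).$$
By Lemmas~\ref{lem:geom}(iii) and~\ref{lem:weights}(ii), the last expectation is at most $\tilde G(J)+(1+\eps)\log Z$. We conclude because $Z\geqslant1$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}

Let $J=\supp(w)$, $\delta=\delta(\Omega_F,w)$ and $h=\Sh(t)\geqslant\log2$. A supporting line of $\Sh$ at $t$ gives $\alpha,\beta\geqslant0$ with
\begin{equation}
\label{eq:line}
S(u)\leqslant\alpha+\beta u\quad\mbox{for all }u\geqslant0,\qquad\alpha+\beta t=h .
\end{equation}

\textbf{Upper bound in (i).} \hspace*{.15cm}
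By Jensen's inequality and Eq.~(\ref{eq:kraft}),
$$\E\max_A\big[\|g_A\|^2-10S(F(A))\big]\leqslant4\log\sum_A2^{|A|/2}e^{-\frac52S(F(A))}\leqslant4\log\frac{\pi^2}6\leqslant2 .$$
Therefore
\begin{equation}
\label{eq:phi}
\E\Phi_{10\beta F}(g^2)\leqslant10\alpha+2 .
\end{equation}
Eq.~(\ref{eq:risk}) with $G=10\beta F$ gives $D\leqslant20\beta t+10\alpha+2\leqslant23h$.

\textbf{Lower bound in (i).} \hspace*{.15cm}
By Lemma~\ref{lem:geom}(i), Lemma~\ref{lem:cone} applies to $\mathcal C=\partial\Omega_F(w)$ with $v=t$. Since $\mathcal C\subset\KK(F)$, every $A$ with $F(A)\leqslant u$ satisfies $\|g_A\|\leqslant d+\tau\sqrt u$. By the triangle inequality in $L^2$,
\begin{equation}
\label{eq:W}
\sqrt{W(u)}\leqslant\sqrt\delta+\sqrt{\min\{4\delta,\delta+3\}\,u/t}.
\end{equation}
Thus $S(u)\leqslant W(u)\leqslant\delta(1+2\sqrt{u/t})^2$. The right-hand side is concave in $u$, so it also bounds $\Sh(u)$. At $u=t$ we get $h\leqslant9\delta$.

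\medskip
For (ii), take $m=\lceil h/k\rceil$. Then $\eps h\leqslant k$ and $L\leqslant\log(2+h/k)$. Also $1\leqslant|J|\leqslant k$.

\textbf{Upper bound in (ii).} \hspace*{.15cm}
Let $\ell=(1+\eps)(h/t)F$. Eq.~(\ref{eq:line}) implies $S(u)\leqslant h+hu/t$, so Eq.~(\ref{eq:kraft}) gives $\log Z\leqslant2h+L$. Let $G$ be as in Theorem~\ref{th:code}, and let
$$\lambda=2(1+\eps)^2h/t+6L/a .$$
All increments of $F$ are at least $a$, so $G^J\leqslant\lambda F^J$ and $G(J)\leqslant\lambda t$. By Eq.~(\ref{eq:risk}) for $\lambda F$ and Lemma~\ref{lem:thin},
$$D\leqslant k+(1+\eps)\lambda t+4\eps(2h+L)\leqslant2h+22\eps h+k+16Lk\leqslant2h+(23+16L)k .$$

\textbf{Lower bound in (ii).} \hspace*{.15cm}
We first show that $S$ is nearly superadditive. Let $M=m^2$ and $\kappa=u/a$. Sets with $F\leqslant u$ have at most $\kappa$ elements. A union $U$ of $M$ such sets has $F(U)\leqslant Mu$ and $|U|\leqslant M\kappa$. The number of subsets of $U$ of size at most $\kappa$ is at most $\sum_{B\subset U}M^{\kappa-|B|}\leqslant(eM)^\kappa$. Counting $M$-tuples according to their union, we get
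$$S(u)\leqslant S(Mu)/M+\kappa\log(eM).$$
Lemma~\ref{lem:weights}(i) and Eq.~(\ref{eq:couple}) give $2S(Mu)\leqslant(1+\eps)W(Mu)+M\kappa L$. Together with Eq.~(\ref{eq:W}), this yields
$$2S(u)\leqslant(1+\eps)(\delta+3)\big(\eps+\sqrt{u/t}\big)^2+(2+5L)u/a .$$
The right-hand side is concave in $u$, so $2h\leqslant(1+\eps)^3(\delta+3)+(2+5L)k$. Using $(1+\eps)^{-3}\geqslant1-3\eps$, we obtain $\delta\geqslant2h-(11+5L)k$.

Since $\delta\leqslant D$ and $23+16L\leqslant50\log(2+h/k)$, the proof is complete.

\section{Codes and algorithms}

\subsection{Proof of Theorem~\ref{th:code}}

As ${\rm pen}$ is nondecreasing, we may assume $J=\supp(w)$. By Eq.~(\ref{eq:risk}) and Lemma~\ref{lem:thin},
$$\RR(\Omega_G,w)\leqslant|J|+(1+\eps)G(J)+4\eps\log Z\leqslant{\rm pen}(J),$$
where we used $1+12L\leqslant14L$.

Now let $y=w^\ast+\sigma g$ and $s\in\partial\Omega_G(w)$. Since $(y-\hat w)/\sigma\in\partial\Omega_G(\hat w)$, monotonicity of the subdifferential gives $(\hat w-w^\ast)^\top(\hat w-w)\leqslant\sigma(g-s)^\top(\hat w-w)$. Hence
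$$\|\hat w-w^\ast\|^2-\|w-w^\ast\|^2\leqslant2\sigma\|g-s\|\,\|\hat w-w\|-\|\hat w-w\|^2\leqslant\sigma^2\|g-s\|^2 .$$
Take $w$ equal to $w^\ast$ on $J$ and to zero elsewhere, minimize over $s$, and take expectations.

\subsection{Proof of Proposition~\ref{prop:calib}}

Each $\psi_x$ is concave, nondecreasing and continuous, with $\psi_x(0)=0$. So $\ell$ is a polymatroid function by (P4). Moreover, $\max_{F(A)\leqslant t}x(A)\leqslant\psi_x(t)\leqslant x(V)$. Let $\psi=\E\psi_x$. We claim that
\begin{equation}
\label{eq:psi}
\log\sum_{F(A)\leqslant t}e^{-2L|A|}\ \leqslant\ \psi(t)\ \leqslant\ (1+\eps)^2\Sh(t)+2L .
\end{equation}
The first inequality is Lemma~\ref{lem:weights}(i). For the second, take $\alpha,\beta$ as in Eq.~(\ref{eq:line}) and $\lambda=(1+\eps)^2\beta$. As $F$ is nondecreasing, $\Phi_{\lambda F}(x)=\max_A[\xi(A)-2L|A|-\lambda F(A)]$. Lemma~\ref{lem:weights}(ii) applied to $(1+\eps)\beta F$, and Eq.~(\ref{eq:kraft}), bound its mean by $(1+\eps)^2\alpha+2L$. Adding $\lambda t$ proves the claim.

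The continuous function $\psi$ increases from $0$ to at most $p$ on $[0,F(V)]$, and both $\psi$ and $\hat\psi$ are constant afterwards. Cut this interval into at most $2p$ pieces on which $\psi$ increases by at most $\frac12$. Each $\psi_x(t)$ has variance at most $\E\xi(V)^2\leqslant2p^2$. By Chebyshev's inequality, with probability at least $1-\eta$ we have $|\hat\psi-\psi|\leqslant\frac12$ at all endpoints. By monotonicity, $|\hat\psi-\psi|\leqslant1$ everywhere on this event.

It follows that $\ell(J)\leqslant(1+\eps)^3\Sh(F(J))+4L+2+2L|J|$. To bound $Z$, list the sets $A_1=\varnothing,A_2,\dots$ by increasing value of $F$, and let $a_j=e^{-2L|A_j|}$. By Eq.~(\ref{eq:psi}),
$$Z\leqslant e^2\sum_j\frac{a_j}{(a_1+\dots+a_j)^{1+\eps}}\leqslant e^2\Big(1+\int_1^\infty\frac{dv}{v^{1+\eps}}\Big)=e^{2+L}.$$
Substituting both bounds into ${\rm pen}(J)$ gives the result.

\subsection{Proof of Theorem~\ref{th:oracle}}

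\textbf{The functions.} \hspace*{.15cm}
Let $k=\lfloor\sqrt p\rfloor$, $b=k/\log^2p$ and $t=k+b\log p$. For $I\subset V$, let
$$F_I(A)=|A|+\log p\cdot\min\big\{|A\setminus I|+\min\{|A\cap I|,b\},\ k\big\}.$$
This is a polymatroid function by (P4). Suppose $|I|\leqslant k$. Then $F_I(I)\leqslant t$, and three further properties hold for large $p$.
\begin{itemize}
\item If $F_I(A)\leqslant t$, then $|A\setminus I|\leqslant2k/\log p$. Hence $S(t)\leqslant3k$.
\item Since $F_I(A)\geqslant|A|$, we have $\Sh(t)\leqslant t\log(ep/t)=(1+o(1))k\log(p/k)$.
\item If $F_I(A)\neq F_\varnothing(A)$, then $|A\cap I|>b$ and $|A\setminus I|<k$, so that $|A|\leqslant2k$.
\end{itemize}

\textbf{The prior.} \hspace*{.15cm}
Fix a small $\theta>0$. Let $I$ contain each element independently with probability $q=(1-\theta)k/p$. Let $w^\ast=\mu1_I$, where $\mu^2=2(1-\theta)\log(1/q)$. With probability $1-o(1)$, we have $(1-2\theta)k\leqslant|I|\leqslant k$.

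Given $y$, the events $\{i\in I\}$ are independent, with probabilities $\pi_i\leqslant\min\{1,2qe^{\mu y_i-\mu^2/2}\}$. Using $\min\{1,x\}\leqslant x^\theta$,
$$\E\pi_i^2=q\,\E[\pi_i\mid i\in I]\leqslant2q^{1+\theta}e^{\theta(1+\theta)\mu^2/2}=2q^{1+\theta^3}.$$
By Markov's inequality, $\sum_i\pi_i^2\leqslant k/\log^7p$ with probability $1-o(1)$. For such $y$ and any set $A$ with $|A|\leqslant k\log p$, the Cauchy--Schwarz inequality gives $\pi(A)\leqslant b/\log p$. Therefore
\begin{equation}
\label{eq:hit}
\mathbb P(|A\cap I|>b\mid y)\leqslant e^{-b+(e-1)\pi(A)}\leqslant e^{-b/2}.
\end{equation}

\textbf{The algorithm.} \hspace*{.15cm}
Run the algorithm on $y$ with the function $F_\varnothing$, and let $\hat w$ be its output. Its queries and the set $\hat A=\{i:\hat w_i>\theta\mu\}$ depend only on $y$ and on its internal randomness. Since $p^{1/3}=o(b)$, Eq.~(\ref{eq:hit}) and a union bound apply to all these sets. With probability $1-o(1)$, each of them either has more than $k\log p$ elements or meets $I$ in at most $b$ elements.

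On the intersection of the events above, $F_I$ and $F_\varnothing$ agree on all queries. So the run with $F_I$ also returns $\hat w$. If $|\hat A|>k\log p$, its squared error is at least $k(\log p-1)\theta^2\mu^2$. Otherwise it is at least $(|I|-b)(1-\theta)^2\mu^2$. In both cases, for large $p$,
$$\|\hat w-w^\ast\|^2\geqslant2(1-3\theta)(1-\theta)^3\,k\log(p/k).$$
By averaging, this holds with probability $1-o(1)$ for some fixed $I$ with $|I|\leqslant k$. For $\theta$ small enough, the risk is then at least $(2-\eta/2)k\log(p/k)$. The bounds on $S(t)$ and $\Sh(t)$, with $\log(p/k)\geqslant\frac12\log p$, conclude the proof.

\subsection{Proof of Theorem~\ref{th:poly}}

(i) Let $G(A)=16\Sh(F(A))+4|A|$. By Jensen's inequality, $\E e^{(1+2g_i^2)/8}=\sqrt2e^{1/8}\leqslant e^{1/2}$ and Eq.~(\ref{eq:kraft}),
$$\E\Phi_G(1+2g^2)\leqslant8\log(\pi^2/6)\leqslant4 .$$
Let $q$ be the least integer with $4^q\geqslant4\log p$. Define
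$$T_j(A)=\min_{B\subset A}\ G(B)+4^j|A\setminus B|,\qquad H=\sum_{j=0}^q2^{-j}T_j .$$
These are polymatroid functions by (P4), with $T_j\leqslant G$ and $T_j(\{i\})\leqslant4^j$. The Lov\'asz extension is linear in the set-function, so $\Gamma_H=\sum_j2^{-j}\Gamma_{T_j}$.

Let $J=\supp(w)$, and let $b^j$ maximize $b^\top|w_J|$ over $\PP(T_j|_J)$. By (P3), for any $u^j\in\PP(T_j^J)$, the following vector is in $\partial\Gamma_H(w)$:
$$s_i={\rm sign}(w_i)\sum_j2^{-j}b_i^j\quad(i\in J),\qquad s_i={\rm sign}(g_i)\sum_j2^{-j}u_i^j\quad(i\notin J).$$
On $J$, the bound $b_i^l\leqslant4^l$ gives $s_i^2\leqslant2\sum_j2^{-j}b_i^j\sum_{l\leqslant j}2^l\leqslant4\sum_jb_i^j$. Thus
$$\E\|g_J-s_J\|^2\leqslant|J|+4(q+1)G(J).$$

Outside $J$, let $V_0=\{i\notin J:|g_i|\leqslant1\}$ and $V_j=\{i\notin J:2^{j-1}<|g_i|\leqslant2^j\}$ for $1\leqslant j\leqslant q$. Let $x^j=2^j|g|1_{V_j}$, so that $x^j\leqslant\min\{4^j,1+2g^2\}$. The bound $x^j\leqslant4^j$ implies $\Phi_{T_j}(x^j)\leqslant\Phi_G(x^j)$. By (P1) and Lemma~\ref{lem:geom}(iii), we may choose $u^j\leqslant x^j$ with
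$$x^j(J^c)-u^j(J^c)\leqslant G(J)+\Phi_G(1+2g^2).$$
For $i\in V_j$, we have $(g_i-s_i)^2=4^{-j}(x_i^j-u_i^j)^2\leqslant x_i^j-u_i^j$. The remaining coordinates have $s_i=0$ and $g_i^2>4^q$. By Eq.~(\ref{eq:couple}), their expected contribution is at most $p(4^q+2)e^{-4^q/2}\leqslant4$. Altogether,
$$\RR(\Gamma_H,w)\leqslant|J|+(q+1)(5G(J)+4)+4 .$$
This proves (i), as $q+1\leqslant C\log\log p$ and $1\leqslant|J|\leqslant\Sh(F(J))/\log2$.

\medskip
(ii) Order each group $c$, and let $B_{c,i}$ be its first $i$ elements. Let
$$v_c=\sum_{i=1}^b\big[H(B_{c,i})-H(B_{c,i-1})\big]^2,\qquad v=\max_cv_c .$$
Let $w$ be positive and strictly decreasing on a group $J$ attaining the maximum, and zero elsewhere. Every subgradient $s$ at $w$ has $|s|\in\PP(H)$. By summation by parts, it has $s(B)=H(B)$ on each initial segment $B$ of $J$. So Lemma~\ref{lem:cone} applies with this $v$.

Suppose that $\delta<b\log b/160$. By Markov's inequality, with probability at least $\frac12$,
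\begin{equation}
\label{eq:event}
d^2+\tau^2v\leqslant10\delta<b\log b/16 .
\end{equation}
Hardy's inequality gives $\sum_{i\leqslant b}H(B_{c,i})^2/i^2\leqslant4v$ for every $c$. Since $\sum_{i\leqslant b}1/i\geqslant\log b$, each group has an index $i$ with $H(B_{c,i})^2/i\leqslant4v/\log b$. Let $B_c$ be the corresponding segment, and let $Y_c=g(B_c)/\sqrt{|B_c|}$.

The $Y_c$ are $2^b$ independent standard normal variables. Because $\log2>\frac12$, at least $b$ of them exceed $\sqrt b$ with probability tending to one. On the event in Eq.~(\ref{eq:event}), each such group satisfies
$$\|(g-\tau s)_{B_c}\|\geqslant Y_c-\frac{\tau H(B_c)}{\sqrt{|B_c|}}\geqslant\sqrt b-2\tau\sqrt{v/\log b}\geqslant\frac{\sqrt b}2 .$$
For large $b$ the two events intersect, and then $d^2\geqslant b^2/4$. This contradicts Eq.~(\ref{eq:event}).

\section{High-dimensional inference}

For a norm $\Omega$, write $\Omega'(\Delta)=\max_{s\in\partial\Omega(w^\ast)}s^\top\Delta$. Let $\hat w$ solve Eq.~(\ref{eq:est}) and $\Delta=(\hat w-w^\ast)/\sigma$. Optimality of $\hat w$ and monotonicity of the subdifferential give
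\begin{equation}
\label{eq:basic}
\|X\Delta\|^2+\Omega'(\Delta)\leqslant z^\top X\Delta .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:decomp}}

(i) Let $s\in\KK(G)$, so that $\Phi_G(s^2)=0$. By Lemma~\ref{lem:geom}(ii) and (iii), $\dist^2(s_{J^c},\KK(G^J))\leqslant G(J)-\|s_J\|^2$. Thus $s$ is within distance $G(J)^{1/2}$ of $\{0\}\times\KK(G^J)$. Take the inner product with $\Delta$ and maximize over $s$.

(ii) Let $J=\supp(w^\ast)$. By (i) and Lemma~\ref{lem:geom}(i),
\begin{equation}
\label{eq:deriv}
\Omega_G'(\Delta)\geqslant\Omega_G(\Delta)-2G(J)^{1/2}\|\Delta\|.
\end{equation}
By Lemma~\ref{lem:geom}(ii), $2z^\top X\Delta\leqslant\Omega_G(\Delta)+\Phi_G(4(X^\top z)^2)^{1/2}\|\Delta\|$. Insert both bounds into Eq.~(\ref{eq:basic}).

\subsection{Proof of Proposition~\ref{prop:design}}

We use Gordon's inequality~\cite{gordon,chandra}. For a closed subset $T$ of the unit sphere, with probability at least $1-e^{-\gamma^2/2}$,
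$$\sqrt n\,\min_{v\in T}\|Xv\|\geqslant\sqrt{n-1}-\E\max_{v\in T}g^\top v-\gamma .$$

(i) Suppose that $F(\supp(w^\ast))\leqslant t$ and $\Omega_F(w^\ast+\Delta)\leqslant\Omega_F(w^\ast)$ with $\Delta\neq0$. By Eq.~(\ref{eq:deriv}), $\Delta/\|\Delta\|$ lies in $T=\{v:\|v\|=1,\ \Omega_F(v)\leqslant2\sqrt t\}$, which does not depend on $w^\ast$. Take $\alpha,\beta$ as in Eq.~(\ref{eq:line}). By Lemma~\ref{lem:geom}(ii) and Eq.~(\ref{eq:phi}),
$$\E\max_{v\in T}g^\top v\leqslant2\sqrt{10\beta t}+\sqrt{10\alpha+2}\leqslant\big(5(10\Sh(t)+2)\big)^{1/2}<9\Sh(t)^{1/2}.$$
By Gordon's inequality, the kernel of $X$ avoids $T$ with the stated probability.

(ii) Let $\theta=1+2\eps$ and $\mathcal C=\partial\Omega_G(w^\ast)$. Write $X^\top z=\nu g$, where $\nu=\|z\|/\sqrt n$ and $g$ is standard Gaussian. Theorem~\ref{th:code} gives $\E\,\dist(g,\mathcal C)\leqslant r-\gamma$. By Gaussian concentration, $\dist(g,\mathcal C)\leqslant r$ and $\nu\leqslant1+\eps$ with probability at least $1-2e^{-\gamma^2/2}$.

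Define $\Lambda(v)=\Omega_G'(v)+r\|v\|$. It is nonnegative, because $\dist(0,\mathcal C)\leqslant r$ by Jensen's inequality. On the event above, $g^\top\Delta\leqslant\Lambda(\Delta)$. Eq.~(\ref{eq:basic}) for $\theta\Omega_G$ then gives
$$\|X\Delta\|^2+\eps\Lambda(\Delta)\leqslant\theta r\|\Delta\|.$$
So either $\Delta=0$, or $\Delta/\|\Delta\|$ lies in the deterministic set $T=\{v:\|v\|=1,\ \Lambda(v)\leqslant\theta r/\eps\}$. For this set,
$$\E\max_{v\in T}g^\top v\leqslant\theta r/\eps-r+\E\,\dist(g,\mathcal C)\leqslant\theta r/\eps-\gamma .$$
Since $1+\theta r/\eps\leqslant3r/\eps\leqslant\eps\sqrt n$, Gordon's inequality gives $\min_{v\in T}\|Xv\|\geqslant1-\eps$ with probability at least $1-e^{-\gamma^2/2}$. Hence $(1-\eps)^2\|\Delta\|\leqslant\theta r$.

\end{document}
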